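# The Capacity of Arbitrarily Wired Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacity of a polynomial threshold neuron is known when the neuron has a synapse for every monomial up to a given degree. We compute it for an arbitrary set of monomials. If there are $m$ monomials and their exponent vectors have affine rank $r$ modulo 2, the capacity is $m\log_2(2^r/m)+O(m)$, with an absolute implied constant. With $b$-bit weights it is $m\min\{b,\log_2(2^r/m)\}+O(m)$. We also find the asymptotic capacity of polynomial neurons with positive weights and with binary weights, two cases left open by Baldi and Vershynin.

## 1 Introduction

Baldi and Vershynin [2] measure a neuron by its capacity, the binary logarithm of the number of Boolean functions it can compute. A neuron of fixed degree $d$ with $N$ inputs has about $N^d/d!$ synapses and stores about $N$ bits in each. This count assumes that every group of at most $d$ inputs interacts. A dendritic tree or a circuit usually provides only some of these interactions, in no particular pattern.

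We therefore ask how the capacity depends on *which* interactions are present. Distinct monomials can satisfy many multiplicative relations, and one might expect the answer to depend on all of them. We show that, up to a bounded number of bits per synapse, it depends only on the number of monomials and their rank modulo 2.

## 2 Wired Threshold Functions and Notations

For $a\in\mathbb F_2^N$ and $x\in\{-1,1\}^N$, let $\chi_a(x)=\prod_{i:a_i=1}x_i$. A *wiring* is a nonempty set $S\subseteq\mathbb F_2^N$. A neuron with wiring $S$ computes the functions

$$\operatorname{sign}p(x),\qquad p=\sum_{a\in S}w_a\chi_a \tag{1}$$

(see e.g. [6]). Except in Section 4.3, the activation $p$ must be nonzero at every input. We write $T[S]$ for the number of these functions and $C[S]=\log_2T[S]$ for the capacity. Throughout,

$$m=|S|,\qquad r=\text{dimension of the affine span of }S,\qquad \Lambda=\log_2(2^r/m). \tag{2}$$

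The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants.

Multiplying by a monomial translates $S$ and preserves all counts, so we may assume $0\in S$. The monomials in a basis of the span of $S$ then take all $2^r$ sign patterns and determine the other monomials. Thus we may also assume that $S$ spans $\mathbb F_2^r$, that the inputs are $x\in\mathbb F_2^r$, and that $\chi_a(x)=(-1)^{a\cdot x}$. We call this the *reduced form*. It leaves the weights unchanged.

In reduced form, Cover's bound [8] for $2^r$ points in $\mathbb R^m$ gives

$$T[S]\le 2\sum_{i<m}\binom{2^r-1}{i}\le\left(\frac{e2^r}{m}\right)^m. \tag{3}$$

## 3 The Capacity of Single Wired Neurons

### 3.1 Complete Wirings

The complete wiring of degree $d$ contains all monomials of degree at most $d$. For $d=1$, Zuev [17] showed that the capacity is $N^2(1+o(1))$. Kahn, Komlós and Szemerédi [10] refined this to $N^2-N\log_2N+O(N)$, and Xie [16] recently determined it up to $o(1)$.

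For fixed $d$, Baldi and Vershynin [3] obtained $(1+o(1))N^{d+1}/d!$. Anthony [1] then proved that the logarithm of Cover's bound is asymptotically attained in every degree. His additive error is $O(N^2)$ for $d\le10^{-4}N$, and $O(m\log(e/\epsilon))$ for $2\le d\le(1/2-\epsilon)N$ with $\epsilon\ge N^{-1/3}$.

These proofs use random sign matrices or Reed–Muller codes, and so depend on the wiring being complete. For a general wiring, the bound on the capacity of sets in [4] gives a lower bound of order $r^2$, which does not grow with the number of synapses.

### 3.2 Arbitrary Wirings

Our main result is that (3) is always sharp up to a constant factor per synapse.

**Theorem 3.1** *Every wiring satisfies*

$$C[S]=m\log_2\frac{2^r}{m}+O(m). \tag{4}$$

Thus each synapse stores $r-\log_2m+O(1)$ bits, with no assumption on degree, symmetry or sparsity. The proof is in Section 5. The error cannot be replaced by $o(m)$, since the set of all monomials has $\Lambda=0$ and capacity $m$. For complete wirings, (4) recovers the estimate of [10] and extends its $O(m)$ error to every degree, although [1, 16] are more precise in low degrees.

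As an example, take a bias and one term $x_ix_j$ for each edge of a graph with $N$ vertices and $k$ components. Then $r=N-k$. A cycle and a union of disjoint triangles have the same number of edges and the same vertex degrees, but their capacities are asymptotic to $N^2$ and $2N^2/3$ respectively.

## 4 The Capacity of Neurons with Constrained Weights

### 4.1 Weights of Finite Precision

Give each synapse a step $h_a>0$, and restrict its weight to the $2^b$ values $h_a\cdot\{\pm\frac12,\pm\frac32,\ldots,\pm\frac{2^b-1}{2}\}$. The steps may differ between synapses, but they are fixed before the function is chosen. Let $C^b[S]$ be the capacity for the best choice of steps.

**Theorem 4.1** *For every wiring and every integer $b\ge1$,*

$$C^b[S]=m\min\{b,\Lambda\}+O(m).$$

Up to a bounded loss, precision becomes capacity bit for bit until it reaches $\Lambda$, and then the capacity saturates. The upper bound follows from (3) and from counting weight vectors. The lower bound is proved in Section 5.

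### 4.2 Positive Weights

Let $C^\sigma[S]$ be the capacity when each $w_a$ must have a prescribed sign $\sigma_a$.

**Theorem 4.2** *For every wiring with $\Lambda\ge2$ and every sign pattern $\sigma$,*

$$C^\sigma[S]=m\Lambda\left(1+O(1/\log\Lambda)\right).$$

In particular, positive-weight neurons of fixed degree $d$, homogeneous or not, have capacity $(1+o(1))N^{d+1}/d!$. This answers the question in [2, Section 4.2]. The proof is also in Section 5.

### 4.3 Binary Weights

Here $w_a\in\{-1,1\}$ and, as in [2, Section 4.1], $\operatorname{sign}0=1$.

**Theorem 4.3** *If the monomials of $S$ have degree at most $d$ and $m/9^d\to\infty$, the capacity with binary weights is $(1-o(1))m$.*

For complete wirings of fixed degree this is $(1+o(1))N^d/d!$, which answers the question in [2, Section 4.1]. We recover most of the weights from the Chow parameters [7].

**Proof:** Expand the majority of $m$ variables as $\sum_{J\subseteq S}c_Jy^J$. The coefficients depend only on $|J|$, and the singleton coefficient satisfies $c_1\gtrsim m^{-1/2}$. The sum of $c_J^2$ over $|J|>t$ is $O(t^{-1/2})$ [11, Chapter 5]. The sum over even $|J|$ is the probability of a tie, which is $O(m^{-1/2})$. For uniformly random $w$, the Fourier coefficients of $f_w=\operatorname{sign}p$ satisfy

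$$\mathbb E\sum_{a\in S}\big(\hat f_w(a)-c_1w_a\big)^2=\sum_{|J|\ne1,\ \sum J\in S}c_J^2 .$$

Put $\Phi=\sum_{a\in S}\chi_a$. The sum of $j\ge3$ independent uniform elements of $S$ lies in $S$ with probability

$$m^{-j}\,\mathbb E_x\Phi^{j+1}\le m^{-3}\,\mathbb E_x\Phi^4\le9^d/m,$$

by Bonami's inequality $\mathbb E\Phi^4\le9^d(\mathbb E\Phi^2)^2$ [11, Chapter 9]. Sampling without replacement adds at most $j^2/m$. Taking $t=m^{1/3}$, we find that the expectation in the first display is $o(1)$.

Each $a$ with $\operatorname{sign}\hat f_w(a)\ne w_a$ contributes at least $c_1^2$. So for at least half of all $w$, the function $f_w$ determines $w$ up to $o(m)$ errors. Hence there are at least $2^{m-o(m)}$ functions, and there are clearly at most $2^m$. $\square$

## 5 General Lower Bounds

We choose the weights at random and show that the resulting Boolean function nearly determines their first $\Lambda$ bits. Inputs whose activation is close to zero act as approximate equations on the weights. At each scale, these equations control all but a fraction $\varepsilon$ of the directions in weight space. The main work is to make the sum of these fractions over all scales bounded.

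We use the reduced form. Let $L\le\Lambda$ be an integer larger than a suitable absolute constant, and note that $L\le r\le m$. Fix $A=10^6$ and $D=8A+1$.

For functions of the input, $\|\cdot\|$ is the $L^2$ norm under the uniform distribution, and $\mathbb E_x$ is the average. For functions of $a$, $|\cdot|_2$ is the Euclidean norm, and $\lambda_X$ is the uniform distribution on $X$. Let $V$ be the span of the monomials of $S$, let $\Pi$ be the orthogonal projection onto $V$, and let $\Phi=\sum_{a\in S}\chi_a$. Define $\Pi_i$ and $\Phi_i$ likewise for a subset $S_i$. A function $F$ also denotes multiplication by $F$. For real $F$, the Hilbert–Schmidt norm satisfies

$$\|\Pi F\Pi_i\|_{HS}^2=\sum_{a\in S_i}\|\Pi(F\chi_a)\|^2=\mathbb E_{x,y}\,F(x)F(y)(\Phi\Phi_i)(x+y)\le m\|F\|^2. \tag{5}$$

### 5.1 The Additive Structure of a Wiring

Let $\nu$ be the probability distribution $\nu(z)=\Phi(z)^2/(m2^r)$ on inputs.

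**Lemma 5.1** *There are distinct $a_1,\ldots,a_J\in S$ such that the sets $Z_j=\{z:\chi_{a_1}(z)=\cdots=\chi_{a_j}(z)=1\}$ satisfy $\nu(Z_j)\le(31/32)^j$ for $0\le j\le J$, and $\nu(Z_J)\le\frac43\,2^{-\Lambda}$.*

**Proof:** Suppose $a_1,\ldots,a_j$ have been chosen, with span $H$. Put

$$f=1_S*\lambda_H,\qquad \Psi(y)=\langle f,f(\cdot+y)\rangle/|f|_2^2\ge0.$$

By Parseval, $\nu(Z_j)=|f|_2^2/m$. Appending $a$ multiplies this quantity by $(1+\Psi(a))/2$. We continue as long as some $a\in S$ has $\Psi(a)\le15/16$. Such an $a$ lies outside $H$, so the process stops.

When it stops, $\Psi>15/16$ on the support $P=S+H$ of $f$. The function $\sqrt{1-\Psi(y)}$ is proportional to $|f-f(\cdot+y)|_2$, so it is subadditive. Hence $\Psi>3/4$ on $P+P$, and by Cauchy–Schwarz,

$$\tfrac34|P+P|\le\sum_y\Psi(y)=\frac{m^2}{|f|_2^2}\le|P|.$$

We finish with Freiman's argument for doubling below $3/2$. Each $y\in P+P$ satisfies $|P\cap(P+y)|\ge2|P|-|P+P|>|P|/2$. So for $y,y'\in P+P$ the sets $P+y$ and $P+y'$ meet, which gives $y+y'\in P+P$. Thus $P+P$ is a subspace containing $S$. It has size $2^r$, and the display gives $\frac34 2^r\le m/\nu(Z_J)$. $\square$

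The next lemma uses three published results.

- **Balog–Szemerédi–Gowers** [14]. If $|1_S*1_S|_2^2\ge m^3/K$ with $K\ge2$, then some $S'\subseteq S$ has $|S'|\ge K^{-O(1)}m$ and $|S'+S'|\le K^{O(1)}|S'|$.
- **Gowers–Green–Manners–Tao** [9]. If $S'\subseteq\mathbb F_2^r$ and $|S'+S'|\le K|S'|$, then $S'$ is covered by $2K^{12}$ cosets of a subspace of size at most $|S'|$.
- **Bollobás–Lee–Letzter** [5, Theorem 4 and Claim 13]. For fixed $k$, a subgraph of the $L$-dimensional cube with $O(L^k)$ vertices has adjacency norm $O_k(\sqrt L)$.

**Lemma 5.2** *There are a partition $S=S_1\cup S_2$, whose parts may be empty, and nonempty sets $X_1,X_2\subseteq S$ with $|X_2|=L$, such that $\lambda_i=\lambda_{X_i}$ satisfy*

$$|\lambda_1*1_{S_1}|_2\le L^{-D}\sqrt m, \tag{6}$$

$$|\lambda_2^{*t}*f|_2\lesssim L^{-t/2}|f|_2 \tag{7}$$

*for all integers $0\le t\le2D$ and all $f$ supported on a translate of $S_2$.*

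**Proof:** If (6) holds with $S_1=X_1=S$, take $S_2=\emptyset$ and any $X_2$ of size $L$.

Otherwise, the first two results give a subspace $H$ with $|H|\le m$ and a coset of $H$ that meets $S$ in a set $X_1$ of size at least $L^{-O(1)}m$. Let $S_1$ consist of the points of $S$ whose $H$-coset contains at most $L^{-2D}|X_1|$ points of $S$. Then $\lambda_1*1_{S_1}$ is at most $L^{-2D}$ everywhere and has sum at most $m$. This proves (6).

The remaining set $S_2$ meets only $L^{O(1)}$ cosets of $H$. Since $H$ has codimension at least $L$ and $S$ spans, we can choose $X_2\subseteq S$ of size $L$, linearly independent modulo $H$. Each coset of the span of $X_2$ is an $L$-dimensional cube, on which convolution with $\lambda_2$ is $1/L$ times the adjacency operator.

Such a cube meets each coset of $H$ at most once. It therefore has only $L^{O(1)}$ vertices within distance $t$ of the support of $f$. Applying the third result to these vertices, in each cube, proves (7). $\square$

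### 5.2 A Random Neuron

Define

$$\mu(a)=\frac1m+1_{a=0}+\lambda_1(a)+\lambda_2(a)+\sum_{j\le J}j^{-2}1_{a=a_j},$$

so that $\sum_{a\in S}\mu(a)\le6$. Choose steps $h_a$, linearly independent over $\mathbb Q$, with

$$10^{-3}\sqrt{\mu(a)}\le2^Lh_a\le2\cdot10^{-3}\sqrt{\mu(a)}.$$

Let each $Y_a$ be a sum of five uniform elements of $\{\pm\frac12,\ldots,\pm\frac{2^L-1}2\}$, and let each $\theta_{i,a}$ be uniform on $[-\sqrt3,\sqrt3]$. All choices are independent. With $\kappa_1=1/100$ and $\kappa_2=1$, put

$$p_0=\sum_{a\in S}h_aY_a\chi_a,\qquad \ell_i=\frac1{\sqrt{|X_i|}}\sum_{a\in X_i}\theta_{i,a}\chi_a,\qquad p=p_0+\kappa_1\ell_1+\kappa_2\ell_2+p_{\rm rd}. \tag{8}$$

The correction $p_{\rm rd}\in V$ rounds coefficient $a$ of $\kappa_1\ell_1+\kappa_2\ell_2$ to the nearest multiple of $h_a$. Thus $\|p_{\rm rd}\|\le2^{-L}$. The weights of $p$ satisfy $w_a/h_a\in\mathbb Z+\frac12$ and $|w_a/h_a|<2^{L+11}$, so they use at most $L+12$ bits.

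We call (8) the *free case*. In the *signed case*, we add $\sum_a\sigma_a2^{L+11}h_a\chi_a$ to $p$, which gives every weight its prescribed sign. In both cases $\|p\|\lesssim1$, and $p$ never vanishes because the steps are rationally independent.

**Lemma 5.3** *Let $g:\mathbb R\to\mathbb R$ be continuous and integrable, with $\hat g(\tau)=\int g(s)e^{-\mathrm i\tau s}ds$ supported in $|\tau|\le6\cdot2^L$. Let $F$ be a random function such that $(F,p-p_0)$ is independent of $p_0$. Then*

$$\mathbb E\|\Pi(Fg(p))\|^2\lesssim\mathbb E\|F\|^2\int|\hat g(\tau)|^2\left(\frac1{1+\tau^2}+2^{-L}\right)d\tau .$$

**Proof:** Condition on $(F,p-p_0)$ and write $p=h_0Y_0+p'$. Each value of $Y_0$ has probability at most $2^{-L}\lesssim h_0$. Since $6\cdot2^L<\pi/h_0$, Parseval's identity for Fourier series gives

$$h_0\sum_{y\in\mathbb Z+1/2}\|\Pi(Fg(h_0y+p'))\|^2=\frac1{2\pi}\int|\hat g(\tau)|^2\,\|\Pi(Fe^{\mathrm i\tau p'})\|^2d\tau .$$

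The random part of $e^{\mathrm i\tau p'}$ is $\prod_{a\ne0}(\cos(\tau h_aY_a)+\mathrm i\chi_a\sin(\tau h_aY_a))$. By symmetry of the $Y_a$, distinct terms in its expansion are orthogonal in expectation. Hence

$$\mathbb E\|\Pi(Fe^{\mathrm i\tau p'})\|^2\le\|F\|^2\max_\gamma\mathbb P(\Sigma\in S+\gamma),\qquad \Sigma=\sum_a\epsilon_aa,$$

where the $\epsilon_a$ are independent bits with $\mathbb P(\epsilon_a=1)=\mathbb E\sin^2(\tau h_aY_a)$. As $|\tau h_a|<1$, their biases satisfy

$$|\mathbb E(-1)^{\epsilon_a}|=\left|\frac{\sin(2^L\tau h_a)}{2^L\sin(\tau h_a)}\right|^5\le(1+c\mu(a)\tau^2)^{-2}$$

for an absolute $c>0$.

Biases multiply when independent bits are added. So we can write $\Sigma=\Sigma_1+\Sigma_2+\Sigma_3$ with independent summands of the same form. In $\Sigma_1$ every bit has bias $(1+c\tau^2/m)^{-1}$. In $\Sigma_2$ only the $a_j$ occur, with biases $(1+c\tau^2/j^2)^{-1}$.

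The variable $\Sigma_1$ is distributed as a sum of a Poisson number of independent uniform elements of $S$. That number is zero with probability $(1+c\tau^2/m)^{-m/2}\lesssim(1+\tau^2)^{-1}$. If it is nonzero, keep one element $a$ and $\Sigma_2$ random, and condition on everything else. For every $\gamma$, Fourier inversion and Lemma 5.1 give

$$\mathbb P(a+\Sigma_2\in S+\gamma)\le\sum_z\nu(z)|\mathbb E\chi_{\Sigma_2}(z)|\le\nu(Z_J)+\sum_{j\le J}\frac{\nu(Z_{j-1})}{1+c\tau^2/j^2}\lesssim2^{-L}+\frac1{1+\tau^2}.\quad\square$$

### 5.3 Inputs Near the Threshold

Fix a scale $2\le j\le L-2$. Put $n=\min\{j,L-j\}$ and $\delta=2^{-j-n/2}$, so that

$$\delta\le2^{-n},\qquad2^{-L}/\delta\le2^{-n/2}. \tag{9}$$

Set $\varepsilon=n^{-2}+L^{-1}$ in the free case and $\varepsilon=1/\ln n$ in the signed case.

Let $\psi$ be the probability density proportional to $\sin^6s/s^4$, and let $\psi_\delta(s)=\psi(s/\delta)/\delta$. The function $\psi$ is bounded and Lipschitz, has a finite first moment, and has Fourier support in $[-6,6]$. With $\phi$ the standard normal density, define

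$$R_1=10^3\sqrt{\ln n},\qquad R_2=\tfrac14\sqrt{\ln n},\qquad W_i(s)=1_{|s|\le R_i}/\phi(s).$$

Then $(1+R_1)W_1\lesssim n^A$ and $(1+R_2)W_2\lesssim n^{1/16}$. We weight the inputs near the threshold by $\xi_i=\kappa_iW_i(\ell_i)\psi_\delta(p)$, and consider the operator on $V$

$$B=\Pi\xi_1\Pi_1+\Pi\xi_2\Pi_2 .$$

**Lemma 5.4** *The expected number of singular values of $B$ below $1/2$ is $O(\varepsilon m)$.*

**Proof:** Call a random operator *negligible* if its expected squared Hilbert–Schmidt norm is $O(\varepsilon m)$. We show that $B-I$ is negligible apart from one term, which we treat by a fourth moment.

*Step 1: smoothing.* Replace $\delta$ by $\delta'=\max\{\delta,L^{-3A}\}$ in $\xi_i$. If $\delta'>\delta$, the Fourier transform of $\psi_\delta-\psi_{\delta'}$ is $O(\min\{1,\delta'|\tau|\})$ and is supported in $|\tau|\le6/\delta$. Apply (5) and Lemma 5.3 with $F=W_i(\ell_i)\chi_a$. The expected squared norm of the change in $B$ is

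$$O\big(mn^{2A}(L^{-3A}+2^{-L}/\delta)\big)=O(\varepsilon m).$$

Next delete $p_{\rm rd}$. This changes $\xi_i$ by $O(L^{7A}2^{-L})$ in $L^2$, which is negligible by (5).

Dropping the index $i$, we now have $\xi=W(\ell)\psi_\eta(q+\ell)$. Here $\eta=\delta'/\kappa_i$, and $q=(p-p_{\rm rd})/\kappa_i-\ell$ is independent of $\ell$. Define three functions of the input by

$$(\alpha,\beta,\omega)=\int_{-R}^R\left(1,\ s,\ \frac{1+|s|}{\phi(s)}\right)\psi_\eta(q+s)\,ds,$$

and write $\xi=\alpha+\beta\ell+\zeta$. Note that $\alpha,|\beta|\le\omega\lesssim n^A$.

*Step 2: the main term.* We have $0\le1-\alpha\le1_{|q|>R/2}+O(\eta)$. In the free case, Hoeffding's lemma shows that $q(x)$ is subgaussian, with variance proxy $4\cdot10^4$ for $i=1$ and $4\cdot10^{-4}$ for $i=2$. So $\mathbb P(|q(x)|>R/2)\le2n^{-3}$. In the signed case, $\mathbb E\|q\|^2\lesssim1$, so this probability is $O(1/\ln n)$ on average over $x$. In both cases, (5) shows that $\Pi(\alpha-1)\Pi_i$ is negligible.

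For $i=2$ we also need the bound

$$\Omega:=1+\max_x\mathbb E\,\omega(x)^8\lesssim\varepsilon L. \tag{10}$$

In the free case, splitting the integral at $|q+s|=1$ gives $\omega\lesssim e^{q^2}+\eta n$, so $\Omega\lesssim1$. In the signed case, $\omega\lesssim n^{1/16}$ gives $\Omega\lesssim\sqrt n$.

*Step 3: the remainder.* Let $k=|X_i|$ and $\rho=k^{-1}\sum_{a\in X_i}\chi_a(x+y)$. Suppose first that $|\rho|\le1/2$. The variables $\ell(x)\pm\ell(y)$ are independent, since they involve disjoint sets of $k(1\pm\rho)/2\ge k/4$ coefficients.

The density of a standardized sum of $k$ independent, identically distributed uniform variables is $\phi+O(1/k)$, uniformly on $\mathbb R$ [12, Chapter VII]. So the density of $(\ell(x),\ell(y))$ is within $O(1/k)$ of the bivariate normal density with correlation $\rho$. By Taylor expansion in $\rho$, it equals

$$\phi(s)\phi(s')(1+\rho ss')+O(\rho^2+1/k),$$

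uniformly in $s,s'$. Exchangeability also gives $\mathbb E[\ell(y)\mid\ell(x)]=\rho\ell(x)$. Conditionally on $q$, therefore,

$$\mathbb E\,\xi(x)\xi(y)=\alpha(x)\alpha(y)+\rho\beta(x)\beta(y)+O\big((\rho^2+1/k)\omega(x)\omega(y)\big),$$

$$\mathbb E\,\xi(x)=\alpha(x)+O(\omega(x)/k),\qquad\mathbb E\,\xi(x)\ell(y)=\rho\beta(x)+O(\omega(x)/k).$$

When we expand $\zeta(x)\zeta(y)$ the main terms cancel, leaving

$$|\mathbb E[\zeta(x)\zeta(y)\mid q]|\lesssim(\rho^2+1/k)\,\omega(x)\omega(y). \tag{11}$$

For $|\rho|>1/2$ we use instead $\mathbb E\zeta(x)^2\lesssim L^{8A}$, which follows from $\xi\lesssim L^{4A}$.

To insert these estimates into (5), note that Cauchy–Schwarz and Parseval give, for integers $t\ge0$,

$$\mathbb E_{x,y}\,|\rho|^t\,|(\Phi\Phi_i)(x+y)|\le\sqrt m\,|\lambda_i^{*t}*1_{S_i}|_2 . \tag{12}$$

For $i=1$, both $F=\zeta$ and $F=\beta\ell$ satisfy $|\mathbb EF(x)F(y)|\lesssim L^{8A}(|\rho|+1/k)$. Also $k^{-1}|1_{S_1}|_2\le|\lambda_1*1_{S_1}|_2$. By (5), (6) and (12), $\mathbb E\|\Pi F\Pi_1\|_{HS}^2\lesssim L^{8A-D}m=m/L$. Both terms are negligible.

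For $i=2$, we have

$$|\mathbb E\zeta(x)\zeta(y)|\lesssim\Omega(\rho^2+1/L)+L^{8A}|\rho|^{2D}.$$

By (5), (7), (10) and (12), $\Pi\zeta\Pi_2$ is negligible.

*Step 4: the linear term for $i=2$.* It remains to treat $Q=\Pi\beta\ell\Pi_2$. Condition on $q$, and write $Q=L^{-1/2}\sum_{a\in X_2}\theta_{2,a}Q_a$ with $Q_a=\Pi\beta\chi_a\Pi_2$. Let $\|Q\|_{(4)}^4=\operatorname{tr}(Q^*Q)^2$ be the sum of the fourth powers of its singular values.

Expand this trace over the three pairings, as in the noncommutative Khintchine inequality. Using $\mathbb E\theta^4\le3$ and $\operatorname{tr}(Q_a^*Q_{a'})^2\le\|Q_a^*Q_{a'}\|_{HS}^2$, we get

$$\mathbb E\|Q\|_{(4)}^4\le\Big\|\frac1L\sum_aQ_a^*Q_a\Big\|_{HS}^2+2\Big\|\frac1L\sum_aQ_aQ_a^*\Big\|_{HS}^2 .$$

The two averages equal $\Pi_2\beta M\beta\Pi_2$ and $\Pi\beta M_2\beta\Pi$, where $M$ and $M_2$ multiply Fourier coefficients by $\lambda_2*1_S$ and $\lambda_2*1_{S_2}$. By (7) with $t=1$, and by its dual form,

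$$\|M_2\beta\|_{HS}^2=\|\beta\|^2|\lambda_2*1_{S_2}|_2^2\lesssim\|\beta\|^2m/L,$$

$$\|M\beta\Pi_2\|_{HS}^2=\sum_\gamma\hat\beta(\gamma)^2\sum_{a\in S_2+\gamma}(\lambda_2*1_S)(a)^2\lesssim\|\beta\|^2m/L .$$

Thus $\mathbb E\|Q\|_{(4)}^4\lesssim\|\beta\|_\infty^2\|\beta\|^2m/L$ for any fixed function $\beta$.

Apply this separately to $\beta1_{|\beta|\le1}$ and to the pieces $\beta_t=\beta1_{2^{t-1}<|\beta|\le2^t}$, $t\ge1$. These satisfy $\|\beta_t\|_\infty^2\|\beta_t\|^2\lesssim2^{-4t}\mathbb E_x\beta^8$. Summing by the triangle inequality and then averaging over $q$, we obtain

$$\mathbb E\|Q\|_{(4)}^4\lesssim\Omega m/L\lesssim\varepsilon m.$$

We have shown that $B=I+\Delta+Q$ with $\Delta$ negligible. Both $\Delta$ and $Q$ have norm at most $1/4$ on a common subspace of codimension at most $16\|\Delta\|_{HS}^2+256\|Q\|_{(4)}^4$. On that subspace $\|Bv\|\ge\|v\|/2$, and the lemma follows. $\square$

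### 5.4 Counting the Functions

Let $K_j(p)$ be the least number of sets of diameter at most $2^{-j-1}$ needed to cover

$$\{p'\in V:\ \operatorname{sign}p'=\operatorname{sign}p,\ \|p'-p\|\le2^{-j}\}.$$

**Lemma 5.5** $\mathbb E\log_2K_j(p)\lesssim\varepsilon m$.

**Proof:** Let $U$ consist of the vectors $u=2^j(p'-p)$ with $p'$ in this set. It lies in the unit ball.

Put $g(s)=\sin^4s/s^3$ and $g_\delta(s)=g(s/\delta)/\delta$. Then $sg(s)\ge0$ and $\psi\lesssim|g|$. Since $p'$ and $p$ have the same sign, $|p'-p|\le\operatorname{sign}(p)(p'-p)+2|p|$. So for all $u\in U$,

$$\mathbb E_x|g_\delta(p)u|\le\|\Pi g_\delta(p)\|+2^{j+1}\,\mathbb E_x\,p\,g_\delta(p).$$

The Fourier transform of $g_\delta$ is $O(\delta|\tau|)$ and is supported in $|\tau|\le4/\delta$. Lemma 5.3 therefore gives $\mathbb E\|\Pi g_\delta(p)\|^2\lesssim\delta+2^{-L}/\delta$. Also $p\,g_\delta(p)\le\min\{1,\delta^2/p^2\}$, whose average over $Y_0$ is $O(\delta)$ at every input. By (9),

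$$\mathbb E\sup_{u\in U}\mathbb E_x\,\psi_\delta(p)|u|\lesssim2^{-n/4}. \tag{13}$$

We turn (13) into a covering bound through Gaussian width, a tool also used for hyperplane tessellations in [13]. Let $v\in V$ have independent $N(0,1/m)$ coefficients, independent of everything else. Put $v_i=\Pi_iv$ and $v_i'=v_i1_{|v_i|>2^{n/8}}$, so that $\mathbb E\|v_i'\|^2\le3\cdot2^{-n/4}$. With the original weights $\xi_i$, for $u\in U$,

$$\langle v,B^*u\rangle=\sum_i\mathbb E_x\,\xi_iv_iu\lesssim n^A2^{n/8}\,\mathbb E_x\psi_\delta(p)|u|+\sum_i\|\Pi(\xi_iv_i')\|.$$

Bound the first term by (13), and the second by Lemma 5.3 applied to $\psi_\delta$ and $F=W_i(\ell_i)v_i'$. The width $G=\mathbb E_v\sup_{u\in U}\langle v,B^*u\rangle$ then satisfies $\mathbb EG\lesssim n^A2^{-n/8}\lesssim\varepsilon$. By Sudakov's inequality [15, Section 7.4], $B^*U$ can be covered by $2^{O(mG^2)}$ sets of diameter $1/8$.

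Let $P$ project onto the right singular vectors of $B^*$ with singular value below $1/2$, and let $k_0$ be its rank. The set $PU$ can be covered by $2^{O(k_0)}$ sets of diameter $1/4$. Since $\|u\|\le\|Pu\|+2\|B^*u\|$ for all $u\in V$, the two covers together cut $U$ into sets of diameter at most $1/2$. The whole unit ball needs only $2^{O(m)}$ such sets, so

$$\log_2K_j(p)\lesssim\min\{m,\ k_0+mG^2\}\le k_0+mG .$$

Taking expectations and using Lemma 5.4 completes the proof. $\square$

**Proof of Theorems 3.1, 4.1 and 4.2:** Only the lower bounds remain. The sum of $\varepsilon$ over $2\le j\le L-2$ is $O(\mathcal E)$, where $\mathcal E=1$ in the free case and $\mathcal E=L/\ln L$ in the signed case.

Call the integer sequence $(\lceil\log_2K_j(p)\rceil)_j$ the *profile* of $p$. By Lemma 5.5, Markov's inequality and $L\le m$, the profile has sum $O(\mathcal Em)$ with probability at least $1/2$. There are $2^{O(\mathcal Em)}$ such profiles. Group the corresponding values of $p$ by profile and by the function $\operatorname{sign}p$.

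Each group lies in a ball of radius $O(1)$, so it splits into $2^{O(m)}$ parts of diameter at most $1/4$. A part of diameter at most $2^{-j}$ splits into at most $K_j(p)$ parts of diameter at most $2^{-j-1}$, where $p$ is any of its members. Doing this for $j=2,\ldots,L-2$ cuts the group into $2^{O(\mathcal Em)}$ parts of diameter at most $2^{1-L}$.

All steps $h_a$ are at least $10^{-3}2^{-L}/\sqrt m$. By comparing volumes, each final part therefore contains $2^{O(m)}$ possible weight vectors. Each vector has probability at most $2^{-Lm}$, as we see by conditioning on the $\theta_{i,a}$. If $\operatorname{sign}p$ takes $T$ different values, it follows that

$$\tfrac12\le T\cdot2^{O(\mathcal Em)}\,2^{-Lm},\qquad\text{so}\qquad\log_2T\ge Lm-O(\mathcal Em).$$

Take $L=\lfloor\Lambda\rfloor$ in the free case for Theorem 3.1, and in the signed case for Theorem 4.2. Take $L=\min\{\lfloor\Lambda\rfloor,b-12\}$ in the free case for Theorem 4.1. If this $L$ is below the absolute constant required above, the lower bounds hold because capacity is nonnegative. $\square$

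## 6 Conclusion

Up to a bounded number of bits per synapse, the capacity of a polynomial threshold neuron is determined by the number of its monomials and their rank modulo 2. The quantity $\log_2(2^r/m)$ is both the information held by a synapse and the precision beyond which little is gained. When this quantity is large, prescribing the signs of the weights does not change the leading term. We have not determined whether the error for prescribed signs can also be reduced to $O(m)$, or what the capacity is when all synapses must share one quantization step.
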